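# Online Bayesian Persuasion without Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion, a sender discloses information to a stream of receivers whose types are picked by an adversary from a set of $n$ possibilities. The main theorem of Castiglioni, Celli, Marchesi, and Gatti states that a sender who sees only the receivers' actions can achieve average regret of order $T^{-1/5}$, up to a factor polynomial in the size of the instance. Their proof builds an elaborate exploration procedure, and later proofs call an algorithm for bandit linear optimization. We give a one-page proof that needs neither. The sender samples from multiplicative weights, with the exponential replaced by a quadratic polynomial. A difference of squares then does the job of the exploration procedure. The resulting regret is at most $2n\sqrt{\ln(T+1)/T}$, which implies the original bound for all values of the parameters.

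## 1 Introduction

Kamenica and Gentzkow [15] asked how a *sender* who knows the state of nature should reveal it to a *receiver* whose action affects them both. The answer depends on the receiver's preferences, which the sender may not know. Castiglioni *et al.* [9] address this with a repeated interaction in which an adversary selects the receiver's type at every round. Their main result [9, Theorem 4] concerns *partial information* feedback, under which types are never revealed. With $n$ types, $m$ actions, $d$ states of nature, and $T$ rounds, it bounds the average regret by

$$R^T\le O\left(\frac{n\,m^{2/3}\,d\,\log^{1/3}(mn+d)}{T^{1/5}}\right).\tag{1}$$

**Our results** In the same model, we prove that $R^T\le 2n\sqrt{\ln(T+1)/T}\le 3nT^{-1/5}$. Section 4 presents the algorithm, and Appendix A contains the entire proof. Its tools are orthonormal bases and the inequality $\ln x\le x-1$. No result on persuasion or online learning is invoked.

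Under partial feedback, unbiased estimates of the sender's losses are easy to write down, but they can be huge and of either sign, and exponential weights cannot tolerate this. The usual remedy is to bound the estimates by forcing the sender to explore. We leave the estimates alone and change the update, so that only their first two moments matter (Lemma 2).

Theorem 4 of [9] is phrased in terms of a particular block algorithm and a particular set of signaling schemes. Appendix B recovers that formulation as well. The hardness results of [9] are separate, and we do not revisit them.

**Related works** The proof in [9] extends a method of Balcan *et al.* [5] and takes seven lemmas. It describes and counts the vertices of best-response polytopes, simulates full feedback over blocks of rounds, and explores with a barycentric spanner [3]. It also discards posteriors that can only be induced with small probability, and controls the resulting bias by a sparsity argument.

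The closest work, and the shortest earlier proof we know, is by Bernasconi *et al.* [7]. They identify a signaling scheme with its vector of utilities against the $n$ types, which makes the problem linear, and obtain $R^T\le16n^{3/2}\sqrt{\log T/T}$ [7, Corollary 3.4]. We borrow this viewpoint. Their reduction is brief because the learning is delegated to a black box for bandit linear optimization, such as the self-concordant barrier method of Abernethy *et al.* [1]. Balcan *et al.* [4] extend the reduction to side information, again through black boxes. Keeping one strategy for each vector of type frequencies, as we do, appears in [4, 13].

One can also fill the black box with exponential weights, following Dani *et al.* [12] or Bubeck *et al.* [8]. The latter choice gives a bound of the same order as ours, so our contribution is the proof rather than the rate. Our estimator and its moments (Lemma 1) come from these works. In addition to that lemma and the usual potential argument, their analyses must:

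- construct an exploration distribution, from a spanner or from John's theorem;
- derive from it a uniform bound on the estimates;
- tie the learning rate to the exploration rate, and account for the cost of exploring.

Lemma 2 removes all three steps.

Our update has several precursors. Cesa-Bianchi *et al.* [11] use a polynomial multiplicative update. The pair of polynomials $1\pm x+x^2/2$ underlies Catoni's mean estimator [10]. Giving a bonus to actions whose estimates have large variance goes back to Auer *et al.* [2], and is combined with forced exploration for linear bandits in [6, 17]. Neu [16] dispenses with forced exploration in high-probability bounds for multi-armed bandits and raises the question for linear bandits. Ito *et al.* [14] control the estimates by truncating log-concave distributions. The step that we have not seen elsewhere is placing the variance bonus *inside* Catoni's polynomial, which makes the range of the estimates irrelevant.

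## 2 Preliminaries

Let $\Theta$ be a set of $d$ states of nature, $\mathcal A$ a set of $m$ actions, and $\mathcal K$ a set of $n$ receiver's types. When action $a$ is played in state $\theta$, the sender gets $u^{\mathsf s}_\theta(a)\in[0,1]$ and a receiver of type $k$ gets $u^k_\theta(a)\in[0,1]$. States are drawn from a common prior $\boldsymbol\mu$ with full support. The sender knows all these data.

A *signaling scheme* $\phi$ assigns to each state $\theta$ a distribution $\phi_\theta$ over a finite set of signals. A signal $s$ of positive probability induces the posterior $\boldsymbol\xi^s$ with $\xi^s_\theta\propto\mu_\theta\phi_\theta(s)$. At posterior $\boldsymbol\xi$, type $k$ plays an action $b^k_{\boldsymbol\xi}$ that maximizes her/his expected utility, with ties resolved in the sender's favor. The sender's expected utility and expected *loss* are

$$u^{\mathsf s}(\phi,k):=\sum_{\theta,s}\mu_\theta\,\phi_\theta(s)\,u^{\mathsf s}_\theta\big(b^k_{\boldsymbol\xi^s}\big),\qquad \ell(\phi,k):=1-u^{\mathsf s}(\phi,k)\in[0,1].$$

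## 3 The online framework

The horizon $T$ is known, and an adversary fixes the types $k^1,\dots,k^T$ in advance. At round $t$, the sender commits to a scheme $\phi^t$, sees a fresh state $\theta^t\sim\boldsymbol\mu$, and sends a signal drawn from $\phi^t_{\theta^t}$. A receiver of type $k^t$ responds with an action $a^t$. The sender sees $a^t$ but not $k^t$. The average regret is

$$R^T:=\sup_\phi\frac1T\sum_{t=1}^T\Big(u^{\mathsf s}(\phi,k^t)-\mathbb E\big[u^{\mathsf s}(\phi^t,k^t)\big]\Big).$$

We use the feedback only through the realized loss $y^t:=1-u^{\mathsf s}_{\theta^t}(a^t)$, which the sender can compute. Write $\mathbb E_t$ for expectation conditional on the rounds before $t$. By the definition of $\ell$,

$$y^t\in[0,1]\qquad\text{and}\qquad\mathbb E_t\big[y^t\mid\phi^t\big]=\ell(\phi^t,k^t).\tag{2}$$

## 4 Partial information feedback setting

The sender works with a finite set $\Phi$ of signaling schemes. Each type $k$ defines a function $\ell(\cdot,k)$ on $\Phi$. These functions span a space $L$ of dimension $r\le n$, which is known to the sender. Algorithm 1 estimates the current loss function through its coordinates in an orthonormal basis of $L$. It then updates the weights using

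$$F(x,v):=1-x+\frac{x^2+v}{2}\qquad(x\in\mathbb R,\ v\ge0).$$

Since $2F(x,v)=1+(1-x)^2+v$, the weights always stay positive.

---

**Algorithm 1** PERSUASION WITH QUADRATIC WEIGHTS

**Input:** a finite set $\Phi$ of signaling schemes and a learning rate $\eta>0$.

Set $q^1(\phi):=1$ for all $\phi\in\Phi$. For $t=1,\dots,T$:

1. Let $Q^t:=\sum_{\phi\in\Phi}q^t(\phi)$ and $p^t:=q^t/Q^t$. Commit to $\phi^t\sim p^t$ and observe $y^t$.
2. By Gram–Schmidt, compute a basis $e_1,\dots,e_r$ of $L$ that is orthonormal for $\langle g,h\rangle:=\sum_{\phi}p^t(\phi)g(\phi)h(\phi)$. The basis depends only on $p^t$.
3. For all $\phi\in\Phi$, let
$$\hat\ell^t(\phi):=y^t\sum_{i=1}^r e_i(\phi^t)\,e_i(\phi),\qquad v^t(\phi):=\sum_{i=1}^r e_i(\phi)^2.$$
4. For all $\phi\in\Phi$, let $q^{t+1}(\phi):=q^t(\phi)\cdot F\big(\eta\,\hat\ell^t(\phi),\ \eta^2v^t(\phi)\big)$.

---

The algorithm has the following guarantee.

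**Theorem 1.** *For every online Bayesian persuasion problem with partial feedback and every $T\ge1$, there are $\Phi$ and $\eta$ such that, against every sequence of types, Algorithm 1 satisfies*

$$R^T\le2n\sqrt{\frac{\ln(T+1)}{T}}\le\frac{3n}{T^{1/5}}.$$

*In particular, the bound (1) holds.*

The proof has three steps. First, the estimates are unbiased, and their second moments are small on average over $p^t$.

**Lemma 1.** *For every round $t$ and every $\phi\in\Phi$,*

$$\mathbb E_t\big[\hat\ell^t(\phi)\big]=\ell(\phi,k^t),\qquad\mathbb E_t\big[\hat\ell^t(\phi)^2\big]\le v^t(\phi),\qquad\sum_{\psi\in\Phi}p^t(\psi)\,v^t(\psi)\le n.$$

Second, these two moments are all that $F$ needs. Property (i) below limits the growth of the total weight, while property (ii) protects the weight of each single scheme.

**Lemma 2.** *Let $X$ be a real random variable and $v$ a constant with $\mathbb E[X]\ge0$ and $\mathbb E[X^2]\le v$. Then:*

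*(i) $\mathbb E[F(X,v)]\le1-\mathbb E[X]+v$;*

*(ii) $\mathbb E[\ln F(X,v)]\ge-\mathbb E[X]$.*

**Example** Let $X=1$ with probability $1-\epsilon$, and $X=-(1-\epsilon)/\epsilon$ otherwise. Then $\mathbb E[X]=0$ and $\mathbb E[X^2]\le v:=1/\epsilon$. For small $\epsilon$, the usual factor $e^{-X}$ violates (i), since its mean is exponential in $1/\epsilon$. Its Taylor polynomial $1-X+X^2/2$ violates (ii), since its expected logarithm tends to $-\ln2$. Adding $v/2$ to the polynomial gives both properties.

Third, comparing the weight of one scheme with the total weight bounds the regret against $\Phi$.

**Lemma 3.** *For every finite $\Phi$, every $\eta>0$, and every $\phi\in\Phi$, Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\Big(\mathbb E\big[\ell(\phi^t,k^t)\big]-\ell(\phi,k^t)\Big)\le\frac{\ln|\Phi|}{\eta T}+\eta n.$$

It remains to choose $\Phi$. The total utility of a fixed scheme depends only on how many times each type occurs, and there are at most $(T+1)^{n-1}$ possible vectors of counts. Keeping one good scheme for each vector yields Theorem 1. The proofs are in Appendix A.

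## 5 Discussion and future works

The proof uses only Equation (2) and the fact that there are $n$ known loss functions. The geometry of best responses, the consistency of posteriors with the prior, and the particular tie-breaking rule play no role in it.

Once the values $\ell(\phi,k)$ are tabulated, a round takes $O(n^2|\Phi|)$ arithmetic operations. As in [9], this is exponential in general, and it can be made polynomial for fixed $d$ (Appendix B). Algorithm 1 reduces the receiver's action to the single number $y^t$. We do not know whether using the action itself can improve the dependence on $n$.

## A Proofs for Section 4

**Proof of Lemma 1.** By Equation (2) and $\phi^t\sim p^t$, we have $\mathbb E_t[y^te_i(\phi^t)]=\langle\ell(\cdot,k^t),e_i\rangle$. Since $\ell(\cdot,k^t)\in L$,

$$\mathbb E_t\big[\hat\ell^t(\phi)\big]=\sum_i\langle\ell(\cdot,k^t),e_i\rangle\,e_i(\phi)=\ell(\phi,k^t).$$

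Since $(y^t)^2\le1$,

$$\mathbb E_t\big[\hat\ell^t(\phi)^2\big]\le\sum_{i,j}\langle e_i,e_j\rangle\,e_i(\phi)e_j(\phi)=v^t(\phi).$$

Finally, $\sum_\psi p^t(\psi)v^t(\psi)=\sum_i\langle e_i,e_i\rangle=r\le n$. $\square$

**Proof of Lemma 2.** Property (i) is immediate from $\mathbb E[X^2]\le v$. For (ii), observe that

$$F(x,v)\,F(-x,v)=\Big(1+\frac{x^2+v}2\Big)^2-x^2\ge1+v.$$

Together with $\ln z\le z-1$, this gives

$$\mathbb E\Big[\ln\frac1{F(X,v)}\Big]\le\frac{\mathbb E[F(-X,v)]}{1+v}-1\le\frac{1+\mathbb E[X]+v}{1+v}-1=\frac{\mathbb E[X]}{1+v}\le\mathbb E[X].\qquad\square$$

**Proof of Lemma 3.** All the random variables involved take finitely many values, so all expectations exist. By Lemma 1 and $\ell\ge0$, Lemma 2 applies under $\mathbb E_t$ to $X=\eta\hat\ell^t(\psi)$ and $v=\eta^2v^t(\psi)$, for every $\psi\in\Phi$.

Summing property (ii) over the rounds gives

$$\mathbb E\big[\ln q^{T+1}(\phi)\big]\ge-\eta\sum_{t=1}^T\ell(\phi,k^t).$$

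The ratio $Q^{t+1}/Q^t$ is the $p^t$-average of the update factors. Hence, by $\ln z\le z-1$, property (i), and Lemma 1,

$$\mathbb E_t\Big[\ln\frac{Q^{t+1}}{Q^t}\Big]\le\sum_{\psi\in\Phi}p^t(\psi)\Big(-\eta\,\ell(\psi,k^t)+\eta^2v^t(\psi)\Big)\le-\eta\,\mathbb E_t\big[\ell(\phi^t,k^t)\big]+\eta^2n.$$

Summing over the rounds and using $Q^1=|\Phi|$,

$$\mathbb E\big[\ln Q^{T+1}\big]\le\ln|\Phi|-\eta\sum_{t=1}^T\mathbb E\big[\ell(\phi^t,k^t)\big]+\eta^2nT.$$

Since $q^{T+1}(\phi)\le Q^{T+1}$, the claim follows after dividing by $\eta T$. $\square$

**Proof of Theorem 1.** Let $\eta:=\sqrt{\ln(T+1)/T}$. For each vector $(c_k)_{k\in\mathcal K}$ of nonnegative integers with sum $T$, put in $\Phi$ one scheme that maximizes $\frac1T\sum_kc_k\,u^{\mathsf s}(\cdot,k)$ up to an additive $\eta$. Any $n-1$ of the counts determine the last, so $|\Phi|\le(T+1)^{n-1}$.

Given a sequence of types, apply Lemma 3 to the scheme chosen for its counts:

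$$R^T\le\eta+\frac{(n-1)\ln(T+1)}{\eta T}+\eta n=\eta+(n-1)\eta+n\eta=2n\eta.$$

For the second inequality, $(1+T)^{3/5}\le1+T^{3/5}$ gives $\ln(1+T)\le\frac53T^{3/5}$. Thus $2\eta\le2\sqrt{5/3}\,T^{-1/5}\le3T^{-1/5}$. Equation (1) follows because $m,d\ge1$ and $mn+d\ge2$. $\square$

## B Additional results on the original formulation

Theorem 1 does not depend on this appendix. Its purpose is to show that the specific form of the statement in [9] is also preserved.

### B.1 Restricting to extreme signaling schemes

A scheme induces a finitely supported distribution $\mathbf w$ over posteriors with mean $\boldsymbol\mu$. Conversely, any such $\mathbf w$ is induced by the scheme $\phi_\theta(\boldsymbol\xi):=w_{\boldsymbol\xi}\xi_\theta/\mu_\theta$. Its utility against type $k$ is $\sum_{\boldsymbol\xi}w_{\boldsymbol\xi}u^{\mathsf s}(\boldsymbol\xi,k)$, where $u^{\mathsf s}(\boldsymbol\xi,k):=\sum_\theta\xi_\theta u^{\mathsf s}_\theta(b^k_{\boldsymbol\xi})$.

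For $\mathbf a=(a^k)_{k\in\mathcal K}$, let $\Xi_{\mathbf a}$ be the polytope of posteriors at which $a^k$ is a best response for every type $k$. Let $\hat\Xi$ collect the vertices of all these polytopes. The algorithm of [9] plays schemes from the set $W^\star$ of vertices of

$$\hat W:=\Big\{\mathbf w\in\mathbb R_{\ge0}^{\hat\Xi}\ :\ \sum_{\boldsymbol\xi\in\hat\Xi}w_{\boldsymbol\xi}\,\boldsymbol\xi=\boldsymbol\mu\Big\}.$$

The first claim below is Lemma 1 of [9], and we include its argument for completeness.

**Lemma 4.** *For every sequence of types, $W^\star$ contains a best-in-hindsight scheme. Moreover, $|W^\star|\le(nm^2+d)^{d^2}$.*

*Proof.* Take any scheme and any posterior $\boldsymbol\xi$ that it induces. Set $a^k:=b^k_{\boldsymbol\xi}$, and write $\boldsymbol\xi=\sum_j\lambda_j\boldsymbol\xi^j$ as a convex combination of vertices of $\Xi_{\mathbf a}$. Each $a^k$ is still a best response at each $\boldsymbol\xi^j$, and ties favor the sender, so $u^{\mathsf s}(\boldsymbol\xi,k)\le\sum_j\lambda_ju^{\mathsf s}(\boldsymbol\xi^j,k)$. Splitting every posterior in this way gives a point of $\hat W$ that is at least as good against every type. Total utility is linear on the polytope $\hat W$, so it is maximized at a vertex.

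Let $H:=nm^2+d$. A point of $\hat\Xi$ is determined by $\sum_\theta\xi_\theta=1$ together with $d-1$ out of at most $H$ equations. Each of these says that a coordinate vanishes or that a type is indifferent between two actions. Thus $|\hat\Xi|\le H^{d-1}$. As $\hat W$ has $d$ equality constraints, each of its vertices has at most $d$ nonzero coordinates and is determined by its support. Hence $|W^\star|\le|\hat\Xi|^d\le H^{d^2}$. $\square$

Therefore the set $\Phi$ in Theorem 1 can be taken inside $W^\star$, with exact maximizers. Alternatively, take $\Phi=W^\star$ and $\eta=d\sqrt{\ln H/(nT)}$ in Lemma 3. This gives

$$R^T\le2d\sqrt{\frac{n\ln(nm^2+d)}{T}},$$

with polynomially many arithmetic operations per round when $d$ is fixed.

### B.2 The block algorithm

The algorithm of [9] divides time into $Z$ equal blocks. In each block it tries every scheme of an exploration set $W^{\circledcirc}\subseteq W^\star$ once. In the remaining rounds it samples from a distribution over a set $W^\circ\subseteq W^\star$. Between blocks, a full-information algorithm updates this distribution from utility estimates. Theorem 4 of [9] asserts that suitable sets and estimators achieve (1).

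**Corollary 1.** *For every number $Z$ of blocks, there are $W^\circ$, $W^{\circledcirc}$, and estimators such that the block algorithm, with exponential weights as its full-information algorithm, satisfies $R^T\le2n\sqrt{\ln(T+1)/Z}$.*

*Proof.* Take $W^{\circledcirc}:=\varnothing$ and $\eta:=\sqrt{\ln(T+1)/Z}$. Let $W^\circ\subseteq W^\star$ contain one exact maximizer for each vector of counts.

Within a block $I$ the sampling distribution is constant, and so is the function $v^t=:v_I$. Let $\hat\ell_I$ be the average of $\hat\ell^t$ over $t\in I$. Condition on the earlier blocks. By Lemma 1 and convexity of the square, $\hat\ell_I(\phi)$ has mean $\frac1{|I|}\sum_{t\in I}\ell(\phi,k^t)$ and second moment at most $v_I(\phi)$. Use the estimators

$$\tilde u^{\mathsf s}_I(\phi):=1+\frac1\eta\ln F\big(\eta\hat\ell_I(\phi),\ \eta^2v_I(\phi)\big).$$

Exponential weights multiplies the weight of $\phi$ by $\exp(\eta\,\tilde u^{\mathsf s}_I(\phi))$, which is our update up to the common factor $e^\eta$. The proof of Lemma 3 therefore applies with blocks in place of rounds, and gives

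$$R^T\le\frac{\ln|W^\circ|}{\eta Z}+\eta n\le2n\eta.\qquad\square$$

This bound is $O(nT^{-1/5})$ whenever $Z=\Omega(\sqrt T)$. That range includes the number of blocks used in [9], which grows as $T^{4/5}$. It also includes $Z=T$, for which the block algorithm is exactly our Algorithm 1.
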